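\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Prob}{P}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\bar{\mathbf{I}}}
\newcommand{\bJ}{\bar{\mathbf{J}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gN}{\mathbf{g}_{\mathcal{N}}}

\title{One Inequality for Marginal Quasi-$R^2$: A Short Proof of Asymptotic Normality in Generalized Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Qin, Mizuno, Morrison, White and Nakagawa (2026) introduced a marginal quasi-$R^2$ for generalized linear mixed models and showed that its two-step estimator is asymptotically normal under a fixed design. We give a short, self-contained proof of their theorem, with the same influence function. The proof differentiates the reweighted least squares update that computes the estimator. An exact cancellation in the derivative gives one inequality, which yields existence and local uniqueness of the estimator, convergence of the algorithm, the rate, and the linear expansion with its first-stage correction. Only first derivatives of the marginal moments and weights are needed, and no design average has to converge. We also give a precise form and a proof of the accompanying assertion that the plug-in sandwich variance is consistent.

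\medskip
\noindent\textbf{Keywords:} coefficient of determination; generalized linear mixed models; iteratively reweighted least squares; influence function; sandwich variance

\section{Introduction}
In a generalized linear mixed model (GLMM), random effects and a nonlinear link make it difficult to say what share of the response variation is due to the covariates. Descriptive answers include those of Nakagawa and Schielzeth (2013) and Piepho (2019). Qin et al.\ (2026) proposed an answer that comes with a standard error. They estimate the variance components, integrate out the random effects, refit the marginal mean by iteratively reweighted least squares (IRLS), and report the $R^2$ of the last weighted regression. Their main result, Theorem 2, states that this statistic is asymptotically normal as the number of clusters grows, and identifies its influence function.

Their proof, the only one we know, spends most of its effort on the regression coefficients. First, it bounds the quasi-score and its derivatives and obtains a root from the Poincar\'e--Miranda theorem. Second, it proves local uniqueness and, separately, shows that IRLS contracts toward that root. Third, it establishes a limit for an integrated cross-Jacobian and expands the score in each block of parameters. General estimating-equation theory can shorten the first step and give uniqueness by means of a contraction (Jacod \& S{\o}rensen, 2018; Kuchibhotla, 2018; Yuan \& Jennrich, 1998). That contraction is an auxiliary map, with the Jacobian frozen at the unknown true parameter. One must still verify its hypotheses, account for the first stage, and identify its fixed point with the output of IRLS.

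We work with the IRLS update itself, viewed as a function of the coefficients and the nuisance parameters jointly. Its derivative in the coefficients is exactly an average of residuals, and is therefore small near the truth. The resulting inequality, (\ref{eq:key}) below, replaces all three steps. Clearing the denominator of $R^2$ then reduces the theorem to a scalar central limit theorem.

The ingredients have precedents. The fast large-sample convergence of Fisher scoring is classical (Osborne, 1992), and appears in Lemma A.2(d) of Qin et al. Dominitz and Sherman (2005) and Jiang et al.\ (2007) study estimators through their iteration maps, and Kuchibhotla (2018) observes that fast algorithms can supply linear expansions. The two-step correction is standard (Newey \& McFadden, 1994), and the treatment of the ratio goes back to Fieller (1954). Our contribution is the reduction of the present theorem to a single derivative computation.

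Sections 2 and 3 recall the model and the estimator. Section 4 states the theorems and Section 5 discusses their scope. Appendix A contains the formal conditions and the proofs, which use no result of Qin et al.

\section{The Marginalized Quasi-GLM}
\subsection{Marginal Moments}
The responses $y_1,\dots,y_n$ fall into $M$ independent clusters, and $i\in j$ means that observation $i$ belongs to cluster $j$. The covariates $(\bx_i,\mathbf z_i)$ are deterministic. Given the centered Gaussian random effect $\mathbf u_j$, the responses in cluster $j$ are independent and follow an exponential dispersion family with means $g^{-1}(\bx_i^T\bb+\mathbf z_i^T\mathbf u_j)$. The parameter is $\bt=(\bb,\bg)$, where $\bg$ contains the variance components and the dispersion. Its true value is $\bt_0=(\bb_0,\bg_0)$.

Let $m_i(\bt)$ and $v_i(\bt)$ be the marginal mean and variance of $y_i$. Let $m_i'(\bt)$ be the derivative of $m_i$ in $\bx_i^T\bb$, so that $\nabla_{\bb}m_i(\bt)=m_i'(\bt)\bx_i$. With $\mathrm V$ the working variance function, which may involve $\bg$, put
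\[
A_i(\bt)=\frac1{\mathrm V(m_i(\bt))},\qquad w_i(\bt)=A_i(\bt)\,m_i'(\bt)^2,\qquad r_i(\bt)=y_i-m_i(\bt).
\]
An omitted argument is always $\bt_0$. Thus $\E r_i=0$ and $\E r_i^2=v_i$.

\subsection{The Two-Step Procedure}
The quasi-score and the average working information are
\[
\mathbf U(\bt)=\sum_i \bx_i\,m_i'(\bt)A_i(\bt)r_i(\bt),\qquad \bI(\bt)=\frac1M\sum_i w_i(\bt)\,\bx_i\bx_i^T .
\]
One IRLS step regresses the working responses $\bx_i^T\bb+r_i(\bt)/m_i'(\bt)$ on $\bx_i$ with weights $w_i(\bt)$. It returns
\[
\bT(\bt)=\bb+M^{-1}\bI(\bt)^{-1}\mathbf U(\bt).
\]

\textbf{Step 1.} Obtain $\hat\bg$ from the fitted GLMM.

\textbf{Step 2.} Iterate $\bb\mapsto\bT(\bb,\hat\bg)$ from a consistent starting value. Call the limit $\hat\bb$, and put $\hat\bt=(\hat\bb,\hat\bg)$.

Lemma A.2 shows that, with probability tending to one, this limit exists and equals any consistent root of $\mathbf U(\bb,\hat\bg)=\mathbf 0$. On the remaining event it may be defined arbitrarily.

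\section{Population Estimand and Empirical Estimator}
Let $\tilde\bx(\bt)=\sum_iw_i(\bt)\bx_i/\sum_iw_i(\bt)$ and $\mathbf C(\bt)=n^{-1}\sum_iw_i(\bt)\{\bx_i-\tilde\bx(\bt)\}\{\bx_i-\tilde\bx(\bt)\}^T$. The signal and noise functions are
\[
\cF(\bt)=\bb^T\mathbf C(\bt)\bb,\qquad \cN(\bt)=\frac1n\sum_iA_i(\bt)\,r_i(\bt)^2 .
\]
Only the second is random. Their population values are $\cF_M=\cF(\bt_0)$ and $\cN_M=n^{-1}\sum_iA_iv_i$, and their estimates are $\hat\cF=\cF(\hat\bt)$ and $\hat\cN=\cN(\hat\bt)$. With $D_M=\cF_M+\cN_M$ and $\hat D=\hat\cF+\hat\cN$, the estimand and the estimator are
\[
\rho_M^2=\cF_M/D_M,\qquad \hat R^2=\hat\cF/\hat D .
\]

\section{Asymptotic Theory}
\subsection{Regularity Conditions}
Assumptions (R1)--(R5) in Appendix A are the parts of the identically numbered conditions of Qin et al.\ that we need. They require bounded covariates and cluster sizes, smooth marginal moments, $4+\delta$ moments of the responses, and nondegenerate working information. They also require a first-stage expansion $\hat\bg-\bg_0=M^{-1}\sum_j\ba_j+o_p(M^{-1/2})$.

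\subsection{Asymptotic Properties}
Define the deterministic functions
\[
\bJ(\bt)=-\frac1M\sum_i\bx_i\,m_i'(\bt)A_i(\bt)\,\nabla_{\bg}m_i(\bt)^T,\qquad
\gN(\bt)=\frac1n\sum_iv_i(\bt)\nabla A_i(\bt),
\]
and the cluster-level variables
\[
\mathbf s_j^\star=\sum_{i\in j}\bx_im_i'A_ir_i+\bJ\ba_j,\qquad
\mathbf b_j=\begin{pmatrix}\bI^{-1}\mathbf s_j^\star\\ \ba_j\end{pmatrix},\qquad
q_j=\frac Mn\sum_{i\in j}A_i(r_i^2-v_i).
\]
The influence function and its average variance are
\begin{equation}\label{eq:psi}
\psi_j=\frac{\cN_M}{D_M^2}\,\underbrace{\nabla\cF(\bt_0)^T\mathbf b_j}_{\psi_j^{(\cF)}}
-\frac{\cF_M}{D_M^2}\,\underbrace{(\gN^T\mathbf b_j+q_j)}_{\psi_j^{(\cN)}},
\qquad \sigma_{\rho,M}^2=\frac1M\sum_j\Var(\psi_j).
\end{equation}
Here $\bJ=M^{-1}\E[\partial\mathbf U(\bt_0)/\partial\bg^T]$. Expanding $\nabla(\bb^T\mathbf C\bb)$ by the product rule shows that $\psi_j$ is the $\psi_j^{(R^2)}$ of Qin et al., written with finite-design averages in place of their limits. Theorem 2 covers both versions.

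The plug-in value $\hat\psi_j$ is obtained from (\ref{eq:psi}) by replacing $\bt_0$, $\cN_M$ and $\ba_j$ throughout with $\hat\bt$, $\hat\cN$ and an estimate $\hat\ba_j$. In particular, $v_i$ becomes $v_i(\hat\bt)$. Let $\hat\sigma^2_{\rho,M}$ be the sample variance of $\hat\psi_1,\dots,\hat\psi_M$. Qin et al.\ do not specify $\hat\ba_j$, and (R5) gives no formula for it. We allow any choice that is consistent in the sense that
\begin{equation}\label{eq:ahat}
\frac1M\sum_j\|\hat\ba_j-\ba_j\|^2=o_p(1).
\end{equation}
Lemma A.3 verifies this for the estimated scores of a regular maximum likelihood fit, which is their first stage.

\medskip
\textbf{Theorem 1 (Consistency).} Under (R1)--(R5), $\hat R^2-\rho_M^2\xrightarrow{p}0$ as $M\to\infty$.

\medskip
\textbf{Theorem 2 (Asymptotic Normality).} Under (R1)--(R5), the following hold as $M\to\infty$.
\begin{enumerate}
\item[(i)] $\sqrt M(\hat R^2-\rho_M^2)=M^{-1/2}\sum_j\psi_j+o_p(1)$.
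\item[(ii)] The variances $\sigma^2_{\rho,M}$ are bounded. If $\sigma^2_{\rho,M}\to\sigma_\rho^2\ge0$, along the full sequence or a subsequence, then along it
\[
\sqrt M(\hat R^2-\rho_M^2)\xrightarrow{d}\mathrm N(0,\sigma_\rho^2).
\]
\item[(iii)] For the plug-in values just defined, $\hat\sigma^2_{\rho,M}-\sigma^2_{\rho,M}\xrightarrow{p}0$.
\end{enumerate}
These statements remain true if any of the design averages in (\ref{eq:psi}) that converge are replaced by their limits.

\medskip
\textbf{Confidence Intervals.} Suppose that $\liminf\sigma_{\rho,M}>0$. Every subsequence has a further subsequence on which $\sigma_{\rho,M}$ converges, so (ii) and (iii) give $\sqrt M(\hat R^2-\rho_M^2)/\hat\sigma_{\rho,M}\xrightarrow{d}\mathrm N(0,1)$. Wald intervals therefore have the nominal asymptotic coverage even when the variances have no limit.

\section{Discussion}
The proof is short because the algorithm, the estimating equation and the linear expansion are all described by the map $\bT$. Inequality (\ref{eq:key}) says that, near the truth, $\bT$ is almost constant in $\bb$ and almost linear in $\bg$. This statement does the work of Lemma A.1, Corollary A.1.4, the four parts of Lemma A.2, Lemma A.4, and the first stage of the proof of Theorem 2 in Qin et al. It needs neither third derivatives of the quasi-likelihood nor the limits in their condition (R4). As in their paper, uniqueness of the root is local, and the normal limit may be degenerate.

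The expansion and the normal limit do not require the working variance to be correct. For the standard error, the centering of $q_j$ by the marginal variance matters. If $v_i(\hat\bt)$ is dropped from the plug-in value of $q_j$, the same proof applies with $\psi_j$ shifted by the constant $-\cF_MD_M^{-2}(M/n)\sum_{i\in j}A_iv_i$. The estimate then exceeds $\sigma^2_{\rho,M}$ by the sample variance of these constants, up to $o_p(1)$. This is the familiar conservativeness of sandwich estimators under a fixed design (Kuchibhotla et al., 2018).

\appendix
\section{Derivation}
\subsection*{Regularity Conditions}
All bounds are uniform in $i$, $j$ and $M$, and $\delta>0$ is fixed.

\textbf{Assumption (R1).} The point $\bt_0$ is interior to a compact set $\Theta$, and the covariates lie in a compact set $\mathcal X$.

\textbf{Assumption (R2).} Cluster sizes are at most $n_{\max}$. Hence $1\le n/M\le n_{\max}$.

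\textbf{Assumption (R3).} As functions of the parameter and the covariates, $m_i$, $m_i'$, $A_i$, $v_i$ and their $\bt$-gradients are continuous on $\Theta\times\mathcal X$, with $A_i,v_i>0$ and $m_i'\ne0$. The moments $\E|y_i|^{4+\delta}$ are bounded.

\textbf{Assumption (R4).} The smallest eigenvalue of $\bI(\bt_0)$ is bounded away from zero for large $M$.

\textbf{Assumption (R5).} We have $\hat\bg-\bg_0=M^{-1}\sum_j\ba_j+o_p(M^{-1/2})$, where $\ba_j$ is a centered function of the data in cluster $j$ and $\E\|\ba_j\|^{2+\delta}$ is bounded.

\subsection*{Notation and Standard Facts}
Let $\xi_1,\dots,\xi_M$ be independent centered variables, which may depend on $M$, with $\E|\xi_j|^t$ bounded. We use two classical facts.
\begin{itemize}
\item[(LLN)] If $t>1$, then $M^{-1}\sum_j\xi_j=o_p(1)$ (von Bahr \& Esseen, 1965). If $t\ge2$, this average is $O_p(M^{-1/2})$ by Chebyshev's inequality.
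\item[(CLT)] If $t>2$ and $M^{-1}\sum_j\Var(\xi_j)\to\sigma^2$, then $M^{-1/2}\sum_j\xi_j\xrightarrow{d}\mathrm N(0,\sigma^2)$. This is Lyapunov's theorem when $\sigma>0$, and Chebyshev's inequality when $\sigma=0$.
\end{itemize}

Call deterministic functions $f_i(\bt)$ \emph{regular} if they are bounded and equicontinuous on a fixed ball about $\bt_0$, uniformly in $i$ and large $M$. Call them \emph{smooth} if their gradients are regular as well. By compactness, $m_i$, $m_i'$, $A_i$ and $v_i$ are smooth. Both properties are preserved by sums, products and averages over $i$, and by inversion when the inverse is bounded. By (R4) and equicontinuity, $\bI(\bt)^{-1}$ is bounded on a small ball. So is the reciprocal of $n^{-1}\sum_iw_i(\bt)$, since this average is at least a positive multiple of the trace of $\bI(\bt)$. Hence $\bI(\bt)^{-1}$ and $\cF(\bt)$ are smooth, and $\bJ(\bt)$ and $\gN(\bt)$ are regular. Also, $\cN_M$ and $D_M$ are bounded above and away from zero.

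Fix any $\varepsilon_M\to0$ with $\sqrt M\varepsilon_M\to\infty$, and define the convex sets
\[
B_M=\{\bb:\|\bb-\bb_0\|\le\varepsilon_M\},\qquad \Theta_M=B_M\times\{\bg:\|\bg-\bg_0\|\le\varepsilon_M\}.
\]
For cluster-level scalars or vectors, write $\|\xi\|_M^2=M^{-1}\sum_j\|\xi_j\|^2$.

\subsection*{Lemma A.1 Residual averages}
If the $f_i$ are regular and $k\in\{1,2\}$, then, uniformly on $\Theta_M$,
\[
\frac1M\sum_if_i(\bt)\,r_i(\bt)^k=\frac1M\sum_if_i(\bt_0)\E r_i^k+o_p(1).
\]

\textbf{Proof.} By equicontinuity of $f_i$ and $m_i$, replacing $\bt$ with $\bt_0$ changes the $i$-th summand by at most $\omega_M(1+r_i^2)$, for a deterministic $\omega_M\to0$. The average of these bounds has expectation $O(\omega_M)$. At $\bt_0$, apply (LLN) to the centered cluster sums. \hfill$\blacksquare$

\subsection*{Lemma A.2 The IRLS update}
With probability tending to one, $\mathbf U(\cdot,\hat\bg)$ has exactly one root $\hat\bb$ in $B_M$, and IRLS converges to it from every point of $B_M$. Moreover,
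\begin{equation}\label{eq:theta}
\hat\bt-\bt_0=\frac1M\sum_j\mathbf b_j+o_p(M^{-1/2})=O_p(M^{-1/2}).
\end{equation}

\textbf{Proof.} Write $\bT(\bt)=\bb+M^{-1}\sum_i\mathbf h_i(\bt)r_i(\bt)$, where $\mathbf h_i(\bt)=\bI(\bt)^{-1}\bx_im_i'(\bt)A_i(\bt)$ is smooth. At every $\bt$,
\[
\frac1M\sum_i\mathbf h_i(\bt)\,\nabla_{\bb}m_i(\bt)^T=\bI(\bt)^{-1}\bI(\bt)
\]
is the identity matrix. Differentiating the residuals in $\bb$ therefore cancels the derivative of the leading term $\bb$, and leaves
\[
\frac{\partial\bT(\bt)}{\partial\bt^T}=\bigl(\mathbf 0,\ \bI(\bt)^{-1}\bJ(\bt)\bigr)+\frac1M\sum_i\frac{\partial\mathbf h_i(\bt)}{\partial\bt^T}\,r_i(\bt).
\]
Put $\mathbf K=\bI^{-1}\bJ$. By regularity and Lemma A.1, this derivative is $(\mathbf 0,\mathbf K)+o_p(1)$ uniformly on $\Theta_M$. Integrating along segments gives a random $\kappa_M=o_p(1)$ such that
\begin{equation}\label{eq:key}
\boxed{\ \|\bT(\bt)-\bT(\bt')-\mathbf K(\bg-\bg')\|\le\kappa_M\|\bt-\bt'\|\quad\text{for all }\bt,\bt'\in\Theta_M.\ }
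\end{equation}

By (R5) and (LLN), $\hat\bg-\bg_0=O_p(M^{-1/2})$ and
\[
\bD:=\bT(\bt_0)-\bb_0+\mathbf K(\hat\bg-\bg_0)=\frac1M\sum_j\bI^{-1}\mathbf s_j^\star+o_p(M^{-1/2})=O_p(M^{-1/2}).
\]
Thus, with probability tending to one, $\|\hat\bg-\bg_0\|\le\varepsilon_M$, $\|\bD\|\le\varepsilon_M/2$ and $\kappa_M\le1/4$. On this event, (\ref{eq:key}) with $\bt'=\bt_0$ gives
\begin{equation}\label{eq:self}
\|\bT(\bb,\hat\bg)-\bb_0-\bD\|\le\kappa_M\bigl(\|\bb-\bb_0\|+\|\hat\bg-\bg_0\|\bigr)\qquad(\bb\in B_M).
\end{equation}
The right side is at most $\varepsilon_M/2$, so $\bT(\cdot,\hat\bg)$ maps $B_M$ into itself. By (\ref{eq:key}) with $\bg=\bg'=\hat\bg$, it is a contraction. Banach's theorem gives a unique fixed point $\hat\bb$ in $B_M$, to which the iterates converge from any start in $B_M$. The fixed points are precisely the roots of $\mathbf U(\cdot,\hat\bg)$.

At $\bb=\hat\bb$, inequality (\ref{eq:self}) yields $\|\hat\bb-\bb_0\|\le\frac43\|\bD\|+\frac13\|\hat\bg-\bg_0\|=O_p(M^{-1/2})$. The right side of (\ref{eq:self}) is then $o_p(M^{-1/2})$, so $\hat\bb-\bb_0=\bD+o_p(M^{-1/2})$. Together with (R5), this is (\ref{eq:theta}). \hfill$\blacksquare$

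\medskip
Any consistent starting value or consistent root lies in $B_M$ with probability tending to one, provided $\varepsilon_M$ decreases slowly enough. Balls of different radii are nested, so they give the same root with probability tending to one. This justifies the definition in Section 2.2.

\subsection*{Theorem 1 Consistency of $\hat R^2$}
\textbf{Proof.} Since $\hat\bt\in\Theta_M$ with probability tending to one, regularity gives $\hat\cF=\cF_M+o_p(1)$, and Lemma A.1 gives $\hat\cN=\cN_M+o_p(1)$. The theorem follows from the identity
\begin{equation}\label{eq:ratio}
\hat R^2-\rho_M^2=\frac{G(\hat\bt)}{D_M\hat D},\qquad G(\bt):=\cN_M\cF(\bt)-\cF_M\cN(\bt),
\end{equation}
because $D_M$ is bounded away from zero. \hfill$\blacksquare$

\subsection*{Theorem 2 Asymptotic normality of $\hat R^2$}
\textbf{Proof of (i).} By Lemma A.1, uniformly on $\Theta_M$,
\[
\nabla\cN(\bt)=\frac1n\sum_i\bigl\{r_i(\bt)^2\nabla A_i(\bt)-2r_i(\bt)A_i(\bt)\nabla m_i(\bt)\bigr\}=\gN+o_p(1).
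\]
Also $\nabla\cF(\bt)=\nabla\cF(\bt_0)+o(1)$ there, and $G(\bt_0)=-\cF_MM^{-1}\sum_jq_j$. The mean value theorem and (\ref{eq:theta}) give
\begin{align*}
G(\hat\bt)&=-\frac{\cF_M}M\sum_jq_j+\bigl\{\cN_M\nabla\cF(\bt_0)-\cF_M\gN+o_p(1)\bigr\}^T(\hat\bt-\bt_0)\\
&=\frac{D_M^2}M\sum_j\psi_j+o_p(M^{-1/2}).
\end{align*}
This is $O_p(M^{-1/2})$ by (LLN). Substitute it in (\ref{eq:ratio}) and use $\hat D=D_M+o_p(1)$.

\textbf{Proof of (ii).} By (\ref{eq:psi}), $\psi_j$ is a linear combination of $\ba_j$ and of $r_i$ and $r_i^2-v_i$ for $i\in j$, with bounded deterministic coefficients. The $\psi_j$ are therefore independent and centered, with bounded moments of order $2+\delta/2$. Now (CLT) and (i) give the claim.

Replacing design averages with their limits changes these coefficients by $o(1)$, uniformly. It thus changes $M^{-1/2}\sum_j\psi_j$ by $o(1)$ in $L^2$, and $\sigma_{\rho,M}$ by $o(1)$. This accounts for the last sentence of the theorem.

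\textbf{Proof of (iii).} Each coefficient in that linear combination is a polynomial in $\cN_M$, $D_M^{-1}$ and values of regular functions at $\bt_0$. By the proof of Theorem 1 and regularity, its plug-in version differs from it by $o_p(1)$, uniformly in $i$ and $j$. The same holds for $m_i$ and $v_i$. Hence
\[
|\hat\psi_j-\psi_j|\le o_p(1)\Bigl\{\|\ba_j\|+\sum_{i\in j}(1+r_i^2)\Bigr\}+O_p(1)\|\hat\ba_j-\ba_j\|,
\]
where the factors $o_p(1)$ and $O_p(1)$ do not depend on $j$. The term in braces has bounded second moment, so (\ref{eq:ahat}) gives $\|\hat\psi-\psi\|_M=o_p(1)$. By (LLN), applied to $\psi_j$ and to $\psi_j^2-\E\psi_j^2$,
\[
\frac1M\sum_j\psi_j=o_p(1),\qquad \|\psi\|_M^2=\sigma^2_{\rho,M}+o_p(1).
\]
The Cauchy--Schwarz and triangle inequalities transfer both relations to $\hat\psi$. Its sample variance is therefore $\sigma^2_{\rho,M}+o_p(1)$. \hfill$\blacksquare$

\subsection*{Lemma A.3 Plug-in scores for a likelihood first stage}
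Let $\ell_j(\bt)$ be the marginal log-likelihood of cluster $j$, and put $\bS_j=\nabla\ell_j(\bt_0)$. Suppose that the first stage is regular maximum likelihood, in the following sense:
\begin{enumerate}
\item[(a)] The moments $\E\|\bS_j\|^{2+\delta}$ are bounded. On a fixed ball about $\bt_0$, the $\ell_j$ are twice continuously differentiable with $\|\nabla^2\ell_j(\bt)\|\le L_j$, where the $L_j$ are uniformly integrable.
\item[(b)] We have $\ba_j=\bG\bS_j$, where $\bG$ consists of the $\bg$-rows of the inverse of the information $\lim M^{-1}\sum_j\E\bS_j\bS_j^T$.
\end{enumerate}
Let $\hat\bS_j=\nabla\ell_j(\tilde\bt)$ for any $\sqrt M$-consistent $\tilde\bt$, such as $\hat\bt$. Form $\hat\bG$ from $M^{-1}\sum_j\hat\bS_j\hat\bS_j^T$, or from any consistent estimate of the information. Then $\hat\ba_j=\hat\bG\hat\bS_j$ satisfies (\ref{eq:ahat}).

\textbf{Proof.} For $c>0$, uniform integrability gives $\Prob(\max_jL_j>cM)\le c^{-1}\max_j\E[L_j1\{L_j>cM\}]\to0$. Hence, with probability tending to one,
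\[
\|\hat\bS-\bS\|_M^2\le\|\tilde\bt-\bt_0\|^2\,\Bigl(\max_jL_j\Bigr)\frac1M\sum_jL_j=O_p(M^{-1})\,o_p(M)\,O_p(1)=o_p(1).
\]
Since $\|\bS\|_M=O_p(1)$, the matrix $M^{-1}\sum_j\hat\bS_j\hat\bS_j^T$ equals $M^{-1}\sum_j\bS_j\bS_j^T+o_p(1)$, and is consistent by (LLN). Thus $\hat\bG\xrightarrow{p}\bG$, and
\[
\|\hat\ba-\ba\|_M\le\|\hat\bG\|\,\|\hat\bS-\bS\|_M+\|\hat\bG-\bG\|\,\|\bS\|_M=o_p(1).\tag*{$\blacksquare$}
\]

\subsubsection*{Remark}
Conditions (a) and (b) are our precise reading of the likelihood clauses in (R3)--(R5) of Qin et al. Those authors assume envelopes through third order for the conditional log-likelihood, without specifying their integrability in the responses, and pass from them to classical regularity of the cluster likelihood. We take that regularity in the form above and do not rederive it. It serves only to verify (\ref{eq:ahat}), and plays no part in Theorem 1 or in parts (i) and (ii) of Theorem 2.

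\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Dominitz, J., \& Sherman, R. P. (2005). Some convergence theory for iterative estimation procedures with an application to semiparametric estimation. \emph{Econometric Theory, 21}, 838--863.
\item Fieller, E. C. (1954). Some problems in interval estimation. \emph{Journal of the Royal Statistical Society, Series B, 16}, 175--185.
\item Jacod, J., \& S{\o}rensen, M. (2018). A review of asymptotic theory of estimating functions. \emph{Statistical Inference for Stochastic Processes, 21}, 415--434. arXiv:1711.10900.
\item Jiang, J., Luan, Y., \& Wang, Y.-G. (2007). Iterative estimating equations: Linear convergence and asymptotic properties. \emph{The Annals of Statistics, 35}, 2233--2260.
\item Kuchibhotla, A. K. (2018). \emph{Deterministic inequalities for smooth M-estimators}. arXiv:1809.05172.
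\item Kuchibhotla, A. K., Brown, L. D., \& Buja, A. (2018). \emph{Model-free study of ordinary least squares linear regression}. arXiv:1809.10538.
\item Nakagawa, S., \& Schielzeth, H. (2013). A general and simple method for obtaining $R^2$ from generalized linear mixed-effects models. \emph{Methods in Ecology and Evolution, 4}, 133--142.
\item Newey, W. K., \& McFadden, D. (1994). Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics} (Vol.\ 4, pp.\ 2111--2245). Elsevier.
\item Osborne, M. R. (1992). Fisher's method of scoring. \emph{International Statistical Review, 60}, 99--117.
\item Piepho, H.-P. (2019). A coefficient of determination ($R^2$) for generalized linear mixed models. \emph{Biometrical Journal, 61}, 860--872.
\item Qin, H., Mizuno, A., Morrison, K., White, A. K., \& Nakagawa, S. (2026). \emph{A geometric perspective for marginal $R^2$: Estimation and inference in generalized linear mixed models}. arXiv:2611.14830.
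\item von Bahr, B., \& Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{The Annals of Mathematical Statistics, 36}, 299--303.
\item Yuan, K.-H., \& Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. \emph{Journal of Multivariate Analysis, 65}, 245--260.
\end{list}

\end{document}
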